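# On Training-Data Recovery from Quantum Perceptrons via Fourier Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the fully quantum approach to perceptron learning of Sun et al. (2025), the trained model is a state, ideally the uniform superposition over the version space. We ask how much of the training set this state gives away, and make two contributions. First, we determine how many copies are needed to recover one of the $N$ training examples to within a constant angle. For every dataset in large dimension $D$ with $N\le e^{D/32}$, the answer is of order $\sqrt D/\Sigma$, up to an additive $O(\log N)$. Here $\Sigma$ is the Gaussian surface-to-volume ratio of the version space. In particular, $O(\log N)$ copies suffice whenever the version space fills an $e^{-\Omega(\sqrt D)}$ fraction of the unit ball. On some of these datasets, $\Omega(N\sqrt D)$ classical samples from the version space are necessary. This is an unconditional exponential separation.

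Second, we show that the whole version space, and more generally any polytope, can be learned from copies of its quantum state in time polynomial in the dimension, the number of facets and the inverse error. This answers the quantum form of a question of Goyal and Rademacher (2009). Both algorithms measure each copy separately and use no oracle.

## 1 Introduction

Many quantum learning algorithms return a quantum state where a classical algorithm would return a list of parameters. The state is often a *quantum sample*, whose amplitudes are the square roots of a probability distribution (Aharonov and Ta-Shma, 2003). Measuring it in the computational basis gives one classical sample, but its holder is free to measure it in other ways.

A trained classical model can disclose its training data, and reconstruction attacks are a standard way to quantify this (Balle et al., 2022; Haim et al., 2022). For a quantum model, it is natural to compare what the state discloses with what the corresponding classical samples disclose. The perceptron is simple enough for this comparison to be carried out almost exactly.

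### 1.1 Motivation and Contributions

Kapoor et al. (2016) treated perceptron learning as a search for the version space, the set of hyperplanes consistent with the data. Sun et al. (2025) corrected their estimate of its relative volume $p$, which can be exponentially small in $D$. They also proposed a cutting-plane quantum walk algorithm (QCP-QW) that keeps the model in superposition, and suggested using the final state directly as a classifier. This raises the following question.

> *How many copies of the quantum perceptron model does it take to read off a training example?*

Our first contribution answers it. The procedure, which we call *quantum Fourier extraction* (QFE), measures each copy in a Fourier basis and returns the direction of the longest outcome. It recovers an example to angular accuracy $\theta$ from

$$O\!\left(\frac{\log N}{\theta^2}+\frac{\sqrt D}{\theta\,\Sigma}\right)\ \text{copies},\qquad\text{where}\quad \Sigma=\Omega\!\left(\frac{\log(1/p)}{\sqrt{\log N}}\right)$$

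(Theorem 5). For constant $\theta$, the term $\sqrt D/\Sigma$ is necessary for each individual dataset, even if the dataset is known up to rotation and the copies are measured jointly (Theorem 7). Classical samples can be far less revealing: $\Omega(ND/\log(1/p))$ of them may be needed (Theorem 8). Thus a small version space, which makes version space search slow, also makes the trained state leak quickly.

Our second contribution, *quantum Fourier learning* (QFL), reconstructs a polytope with $N$ facets up to relative volume error $\epsilon$. It uses $\tilde O(N^2D^4/\epsilon^3)$ copies and polynomial time (Theorem 11), where $\tilde O$ hides logarithmic factors. No assumption is made on the normals. The result also covers the version space and the intermediate bodies of QCP-QW.

### 1.2 Outline

Section 2 fixes the model and reviews earlier work. Section 3 analyses QFE, and Section 4 proves the two lower bounds. Section 5 presents QFL. Sections 6 and 7 discuss limitations and open questions. Appendix A states the standard results that we use, as (A1)–(A8). Appendix B proves the main geometric estimate.

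## 2 Background and Preliminaries

### 2.1 Version Space, Quantum Sample and Recovery Problem

Let $(x_i,y_i)_{i\in[N]}$ be linearly separable examples in $\mathbb R^D$, with $D\ge2$, $\|x_i\|=1$ and $y_i=\pm1$. Put $a_i=y_ix_i$. We delete repetitions, so that no two of the $a_i$ are parallel. Define

$$d(w)=\min_i\langle a_i,w\rangle,\qquad \mathcal C=\{w:d(w)>0\},\qquad \mathcal{VS}=\mathcal C\cap B_1 .$$

Here $B_r$ is the centred ball of radius $r$. The margin is $\gamma=\max_{\|w\|=1}d(w)>0$.

We write $V$ for volume, $\mu$ for the standard Gaussian measure, $\varphi$ for its density, and $\phi$ for the one-dimensional Gaussian density. The letter $g$ denotes a standard Gaussian vector, and $c,C$ denote positive absolute constants. The relative volume of the version space is
$$p=V(\mathcal{VS})/V(B_1)=\mu(\mathcal C)\le 1/2 .$$

Let $\Pi_i$ be the projection onto $a_i^\perp$, let $\mu_i$ be the standard Gaussian measure on $a_i^\perp$, and let $F_i=\overline{\mathcal C}\cap a_i^\perp$. The *Gaussian surface-to-volume ratio* is

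$$\Sigma=\sum_i\sigma_i,\qquad \sigma_i=\phi(0)\,\mu_i(F_i)/p .$$

The quantum sample $|K\rangle$ of a convex body $K$ is the wave function $\mathbf 1_K/\sqrt{V(K)}$. A classical sample is a uniformly random point of $K$. A procedure receives independent samples of one kind and nothing else.

A unit vector $v$ is a **$\theta$-reconstruction** if $\|\Pi_iv\|\le\theta$ for some $i$. This determines $x_i$ approximately up to sign. The sign cannot be recovered, because $(x_i,y_i)$ and $(-x_i,-y_i)$ impose the same constraint.

### 2.2 Fourier Sampling

A *Fourier sample* of a wave function $\psi$ is a random vector $\xi$ with density $|\mathcal F\psi|^2$, where
$$\mathcal F\psi(\xi)=(4\pi)^{-D/2}\int e^{-\mathrm i\langle\xi,w\rangle/2}\psi(w)\,dw .$$
For real $\psi$, Plancherel's theorem gives

$$\mathbb E\,e^{\mathrm i\langle\xi,h\rangle}=\int\psi(w-h)\,\psi(w+h)\,dw. \tag{1}$$

There is an increasing radial map that carries the uniform measure on $B_1$ to $\mu$ and preserves directions. It induces a data-independent unitary, the *radial rescaling*, which sends $|\mathcal{VS}\rangle$ to
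$$\psi_{\mathcal C}=\mathbf 1_{\mathcal C}\sqrt{\varphi/p}.$$

We identify the wave function $q\sqrt\varphi$ with $q\in L^2(\mu)$, whose norm is written $\|q\|_\mu$. Then $\mathcal F$ multiplies Hermite polynomials of degree $n$ by $(-\mathrm i)^n$. The noise operator
$$U_\rho q(w)=\mathbb E\,q(\rho w+\sqrt{1-\rho^2}\,g)$$
multiplies them by $\rho^n$. Hence $\mathcal F$ commutes with $U_\rho$ and preserves $\|\nabla q\|_\mu$.

### 2.3 Learning from Classical and Quantum Samples

Fourier sampling entered learning theory with Bshouty and Jackson (1999). In distribution-free PAC learning, quantum examples save only a constant factor in sample size (Arunachalam and de Wolf, 2018). In a geometric setting, Liu (2009) used the directional high-frequency content of the quantum sample of a ball to locate its centre. With a coherent *membership oracle*, normals of a convex body can be found by the gradient algorithm of Jordan (2005); see van Apeldoorn et al. (2020) and Chakrabarti et al. (2020). We have no such oracle.

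The closest result to Theorem 5 is due to Krivcenko et al. (2026). They learn one homogeneous halfspace with $\Theta(D^{1/4}/\sqrt\theta)$ uses of a unitary preparing Gaussian quantum examples and of its inverse. Their method isolates high Hermite degrees. Without amplitude amplification it uses $O(\sqrt D/\theta)$ copies, which is the case of a single constraint in our theorem. With many constraints, the cone may be exponentially small and the contributions of different facets interfere. We must control both effects.

Classically, parallelepipeds and simplices can be learned from uniform samples in polynomial time (Frieze et al., 1996; Anderson et al., 2013). Goyal and Rademacher (2009) asked whether the same holds for all polytopes with polynomially many facets. We know of no such algorithm.

## 3 Analysis of Fourier Sampling on the Version Space

### 3.1 Review of Prior Analysis

The Fourier transform of a polytope decays most slowly along its facet normals (see Diaz et al., 2016). In scattering theory, the link between high frequencies and the boundary is known as Porod's law (see Gallatin, 2011). It is closely related to Matheron's (1975) formula for the overlap of a body with a small translate of itself.

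These statements concern a fixed body at frequencies tending to infinity. To bound the number of copies, we need to know where the asymptotic regime begins. We show that, at constant angular accuracy, it begins by frequency $O(\sqrt D+\Sigma\log N)$, whatever the angles between the facets.

### 3.2 Extraction Theorem and Proof

We first divide space according to which constraint attains the minimum in $d$. For $r\in\mathbb R$, let

$$S_i(r)=\{z\in a_i^\perp:\ \langle a_j,z\rangle>r(1-\langle a_i,a_j\rangle)\ \text{ for all }j\ne i\},\qquad A(r)=\sum_i\mu_i(S_i(r)).$$

The index $i$ is the unique minimiser at $ra_i+z$ exactly when $z\in S_i(r)$. The regions $\mathcal R_i=\{ra_i+z:z\in S_i(r)\}$ therefore partition $\mathbb R^D$ up to a null set. The sets $S_i(r)$ shrink as $r$ grows. So $A$ is non-increasing, and it is continuous because no two normals are parallel. The variable $d(g)$ has density $\phi(r)A(r)$, and $\phi(0)A(0)=p\Sigma$.

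**Lemma 1.** *The following hold.*

*(a) For $t\in\mathbb R^N$, we have $\mu\{w:\langle a_i,w\rangle>t_i\ \forall i\}\le p\exp(-\sum_i\sigma_it_i)$.*

*(b) For $r\ge0$, we have $\mu\{0<d\le r\}\le rp\Sigma$ and $(1-r\Sigma)\,p\Sigma\le\phi(0)A(r)\le p\Sigma$.*

*(c) $\displaystyle \Sigma\ \ge\ \max\Big\{\sqrt{2/\pi},\ \frac{\log(1/p)}{2\sqrt{2\log(2N)}},\ \frac{3}{8\gamma\sqrt D}\Big\}.$*

*Proof.* (a) By (A1), the logarithm of the left side is concave in $t$. Its $i$th partial derivative at $0$ is $-\sigma_i$, and a concave function lies below its tangent plane.

(b) Both upper bounds follow from the monotonicity of $A$ and of $\phi$ on $[0,\infty)$. The function $Q(r)=\mu\{d>r\}$ is log-concave, so $\phi(r)A(r)/Q(r)$ is non-decreasing. At $r=0$ this ratio equals $\Sigma$. Hence $\phi(0)A(r)\ge\Sigma Q(r)\ge p\Sigma(1-r\Sigma)$.

(c) The first bound is (A2). For the second, take $r=\sqrt{2\log(2N)}$. A union bound and (a) give $3/4\le Q(-r)\le pe^{r\Sigma}$. Since $p\le1/2$, we have $\log(3/(4p))\ge\frac12\log(1/p)$.

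For the third, take $r=2\gamma\sqrt D$. Then $d(w)>r$ forces $w\in\mathcal C$ and $\|w\|>2\sqrt D$. The norm and direction of $g$ are independent, so $Q(r)\le p/4$. Part (b) now gives $r\Sigma\ge3/4$. ∎

Next put

$$G(h)=\frac{\mu\{w:\ w+h\in\mathcal C,\ w-h\in\mathcal C\}}{p},\qquad \Gamma(u)=\mathbb E\,G(ug),\qquad\kappa=\sqrt{2/\pi}.$$

The lower bound below is a form of the known bound on noise sensitivity by surface area (Ledoux, 1994; Klivans et al., 2008).

**Lemma 2.** *For $u\ge0$,*
$$1-\kappa u\Sigma\le\Gamma(u)\le1-\kappa u\Sigma+u^2\Sigma^2/2 .$$

*Proof.* Let $\ell(h)=\sum_i\sigma_i|\langle a_i,h\rangle|$. Lemma 1(a) gives $G\le e^{-\ell}\le1-\ell+\ell^2/2$. Since $\mathbb E\ell(g)=\kappa\Sigma$ and $\mathbb E\ell(g)^2\le\Sigma^2$, the upper bound follows.

Suppose $w\in\mathcal C$ and $w-h\notin\mathcal C$. Then $w=z+th$ for some $t\in(0,1]$ and some $z\in F_i$ with $\langle a_i,h\rangle>0$. The Gaussian measure of all such $w$ is at most

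$$\sum_i\langle a_i,h\rangle_+\,\phi(0)\int_0^1\mu_i(F_i+t\,\Pi_ih)\,dt .$$

For $h=ug$, the vector $\Pi_ih$ is independent of $\langle a_i,h\rangle$. Also $\mathbb E\mu_i(F_i+t\Pi_ih)=\mu_i(F_i)$, because $F_i$ is a cone. The expectation of the display is thus $\kappa up\Sigma/2$. The same bound holds with $-h$ in place of $h$, and adding the two proves the lower bound. ∎

In the next two lemmas, $\xi$ is a Fourier sample of $\psi_{\mathcal C}$. The first says that long outcomes are not too rare.

**Lemma 3.** *There are absolute constants $c_1,C_1>0$ such that $\Pr[\|\xi\|>s]\ge c_1\Sigma/s$ for all $s\ge C_1(\sqrt D+\Sigma)$.*

*Proof.* By (1), $\mathbb Ee^{\mathrm i\langle\xi,h\rangle}=e^{-\|h\|^2/2}G(h)$. Put $Y=\|\xi\|^2-D$ and average over $h=\sqrt\lambda\,g$. For $0<\lambda\le2/D$ this gives

$$\mathbb Ee^{-\lambda Y/2}=e^{D(\lambda-\log(1+\lambda))/2}\ \Gamma\!\Big(\sqrt{\tfrac{\lambda}{1+\lambda}}\Big)=1-\kappa\Sigma\sqrt\lambda+O(\Sigma^2\lambda).$$

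The last step uses Lemma 2, the bound $D\lambda^2\le2\lambda$, and $\Sigma\ge\kappa$. Applying this at $\lambda$ and $2\lambda$, for $\lambda\le1/D$, we get

$$\mathbb E\big(1-e^{-\lambda Y/2}\big)^2=(2-\sqrt2)\,\kappa\Sigma\sqrt\lambda+O(\Sigma^2\lambda).$$

Since $\lambda Y\ge-1$, the quantity $|1-e^{-\lambda Y/2}|$ is within constant factors of $\min(1,\lambda|Y|)$. So there are absolute constants $c',C'>0$ and $C_1\ge1$ with

$$c'\,\Sigma\sqrt\lambda\le\mathbb E\min(1,\lambda^2Y^2)\le C'\,\Sigma\sqrt\lambda\qquad\text{whenever }\lambda^{-1/2}\ge C_1(\sqrt D+\Sigma).$$

For $0<b<1$ we have
$$\min(1,b^2Y^2/s^4)\le\mathbf 1[|Y|>s^2]+b^2\min(1,Y^2/s^4).$$
Therefore $\Pr[|Y|>s^2]\ge(c'\sqrt b-C'b^2)\Sigma/s$. Fix $b$ so small that the bracket is positive. Finally, $|Y|>s^2\ge D$ implies $\|\xi\|>s$. ∎

The second lemma says that almost all long outcomes point along a training example.

**Lemma 4.** *Let $0<\alpha\le1/2$ and $0<\theta\le1$. If*

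$$s\ge\max\Big\{\frac{2\sqrt D}{\theta},\ \frac{16\,\Sigma\log(N/\alpha^2)}{\alpha^5\theta^2}\Big\},$$

*then*
$$\Pr\big[\|\xi\|>s\ \text{ and }\ \|\Pi_i\xi\|>\theta s\text{ for all }i\big]\le273\,\alpha\,\Sigma/s .$$

*Proof.* See Appendix B. ∎

> **Algorithm 1: QFE**
>
> **Input:** $k$ copies of $|\mathcal{VS}\rangle$.
> 1. Apply the radial rescaling to each copy.
> 2. Fourier sample each copy, obtaining $\xi_1,\dots,\xi_k$.
> 3. Output $\xi_j/\|\xi_j\|$ for the longest $\xi_j$.

**Theorem 5.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. For every separable dataset and every $\theta\in(0,1]$, QFE returns a $\theta$-reconstruction with probability at least $1-\epsilon$, provided that*

$$k\ge C_\epsilon\Big(\frac{\log(2N)}{\theta^2}+\frac{\sqrt D}{\theta\,\Sigma}\Big).$$

*Moreover,*
$$\frac{\sqrt D}{\Sigma}\le C\min\Big\{\sqrt D,\ \gamma D,\ \frac{\sqrt{D\log(2N)}}{\log(1/p)}\Big\}.$$

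*Proof.* Put
$$s=\frac{c_1k\Sigma}{\log(2/\epsilon)},\qquad\alpha=\min\Big\{\frac12,\ \frac{c_1\epsilon}{546\log(2/\epsilon)}\Big\}.$$
If $C_\epsilon$ is large enough, both lemmas apply at this $s$. By Lemma 3, the probability that no outcome is longer than $s$ is at most $e^{-c_1k\Sigma/s}=\epsilon/2$. The probability that some outcome satisfies the event of Lemma 4 is at most $273\alpha k\Sigma/s\le\epsilon/2$.

Outside these two events, the longest outcome satisfies $\|\Pi_i\xi_j\|\le\theta s<\theta\|\xi_j\|$ for some $i$. The last assertion is Lemma 1(c). ∎

The algorithm does not need to know $N$, $p$ or $\Sigma$. For bounded polytopes, the dependence on the dimension disappears.

**Corollary 6.** *Let $P\subset\mathbb R^D$ be a full-dimensional polytope with $N$ facets. Take $k\ge2C_\epsilon\theta^{-2}\log(2N)$ Fourier samples $\xi_j$ of $|P\rangle$, and independent $\chi$-distributed numbers $t_j$ with $D+1$ degrees of freedom. With probability at least $1-\epsilon$, the sample maximising $\|\xi_j\|/t_j$ is within angle $\arcsin\theta$ of the normal line of a facet.*

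*Proof.* Translations do not affect Fourier samples. So write $P=\{z:\langle\nu_i,z\rangle\le h_i\ \forall i\}$ with unit $\nu_i$ and $h_i>0$. For $\lambda>0$, consider the cone
$$\{(t,z)\in\mathbb R^{D+1}:\langle\nu_i,z\rangle<\lambda h_it\ \ \forall i\}.$$
Its margin is at most $\lambda\max_ih_i$. Theorem 5 therefore applies with the given $k$ for all small $\lambda$. Its unit normals tend to $(0,-\nu_i)$ as $\lambda\to0$.

After the dilation $z\mapsto z/\lambda$, its Gaussian state converges in $L^2$ to a multiple of $e^{-t^2/4}\mathbf 1[t>0,\ z\in tP]$. By Plancherel's theorem in $t$, the $z$-frequency of this limit has the law of $\xi_1/t_1$. Hence $\lambda$ times a Fourier sample of the cone converges in law to $(0,\xi_1/t_1)$. In the limit, ties have probability zero, and the success condition is closed. The guarantee of Theorem 5 thus passes to the limit. ∎

## 4 Lower Bounds for Training-Data Recovery

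Both bounds hold for a weak form of the task. A unit vector $v$ is a **weak reconstruction** if $|\langle v,a_i\rangle|\ge1/2$ for some $i$.

### 4.1 Quantum Samples

**Theorem 7.** *Let $D\ge400$ and $N\le e^{D/32}$. Fix any separable dataset, and apply a uniformly random rotation $O$ to it. Suppose that a joint measurement of $k$ copies of the resulting state returns a weak reconstruction with probability at least $1/2$. Then $k\ge\sqrt D/(1000\,\Sigma)$.*

*Proof.* Put $L=\lfloor D/400\rfloor$. It suffices to rule out $k\le\sqrt L/(32\Sigma)$. We may work with the rescaled state $f=\mathbf 1_{\mathcal C}/\sqrt p\in L^2(\mu)$.

*Truncation.* Let $\rho=1-1/L$ and $u=\sqrt{(1-\rho)/(1+\rho)}$. For independent standard Gaussians $w,g$, the pair $\sqrt{(1+\rho)/2}\,(w\pm ug)$ is $\rho$-correlated. As $\mathcal C$ is a cone, Lemma 2 gives
$$\langle f,U_\rho f\rangle_\mu=\Gamma(u)\ge1-\Sigma/\sqrt L.$$
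Hence $1-\langle f^{\otimes k},U_\rho f^{\otimes k}\rangle\le k\Sigma/\sqrt L\le1/32$.

Since $1-\rho^n\ge1/2$ for $n>L$, the weight of $f^{\otimes k}$ above Hermite degree $L$ is at most $1/16$. Let $\Psi$ be its normalised part of degree at most $L$. Truncation commutes with rotations, so replacing the input by the rotated vector $\Psi_O$ changes the success probability by at most $1/4$.

*Outcome probabilities have low degree.* The vectors $\Psi_O$ lie in a finite-dimensional space, and their coordinates are polynomials of degree at most $L$ in $O$. On this space the measurement has a positive semidefinite density $M(v)$ with respect to its trace measure. The outcome density $q_v(O)=\langle\Psi_O,M(v)\Psi_O\rangle$ is therefore a non-negative polynomial of degree at most $2L$.

Fix $i$ and set $\bar q_v(b)=\mathbb E[q_v(O)\mid Oa_i=b]$. We claim that $\bar q_v$ is a polynomial of degree at most $2L$ on the sphere. Such conditional expectations, taken over all polynomials of degree at most $2L$, form a finite-dimensional rotation-invariant space. This space is a sum of spaces of spherical harmonics. Along any plane rotation, its members are trigonometric polynomials of degree at most $2L$. It thus excludes $\operatorname{Re}(b_1+\mathrm ib_2)^n$ for $n>2L$, which proves the claim.

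*Low degree prevents concentration.* The polynomials of degree at most $2L$ on the sphere form a rotation-invariant space of dimension
$$J\le\binom{D+2L}{2L}\le(201e)^{D/200}\le e^{D/16}.$$
Its reproducing kernel equals $J$ on the diagonal. So $\|\bar q_v\|_\infty^2\le J\,\mathbb E\bar q_v^2\le J\|\bar q_v\|_\infty\mathbb E\bar q_v$, and hence $\bar q_v\le J\,\mathbb E\bar q_v$.

Integrating over $b$ and $v$, and using (A5), we obtain
$$\Pr[|\langle v,Oa_i\rangle|\ge1/2]\le2Je^{-D/8}.$$
The sum over $i$ is at most $2e^{-D/32}<1/4$. The original success probability is therefore below $1/2$. ∎

For $m$ orthonormal examples, $p=2^{-m}$ and $\Sigma=\kappa m$. So the bound in terms of $p$ in Theorem 5 is also optimal up to logarithmic factors.

### 4.2 Classical Samples

We construct datasets in which no example has much influence on the volume. We then use a change of measure, of the kind that derives resistance to reconstruction from differential privacy (Balle et al., 2022).

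**Theorem 8.** *Let $N$ be even and sufficiently large, and suppose that*
$$C\log N\le m\le\min\{\sqrt N,\ D/\log^2N\}.$$
*There is a distribution on datasets of size $N$ in $\mathbb R^D$, all with $\log(1/p)=\Theta(m)$, that has the following property. Every procedure given at most $cND/m$ classical samples from $\mathcal{VS}$ returns a weak reconstruction with probability at most $e^{-cD}$.*

*Proof.* Put $n=D-1$, $M=N/2$ and $\eta=1/\log N$. Let $H(u)$ be the probability that a standard normal variable exceeds $u$ in absolute value. Define $u_0,u_1,\lambda$ by

$$H\Big(\frac{u_0}{1-\eta}\Big)=\frac mM,\qquad u_1=(1+\eta)\sqrt{2\log N},\qquad\lambda=\frac{4u_1}{\sqrt m}.$$

Then $u_0=\Theta(\sqrt{\log N})$, and $\lambda\le1/8$ if $C$ is large. Since $|(\log H)'(u)|\le u+1$ and $\eta u_0^2=O(1)$,

$$H\big(u_0/(1+\eta)\big)=O(m/N). \tag{2}$$

Draw $b_1,\dots,b_M$ independently from $\mathcal N(0,I_n/n)$. The vectors $a_i$ are the normalisations of $(\lambda,\pm b_j)$. Thus
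$$\mathcal C=\{(t,z):z\in K(\lambda t)\},\qquad K(u)=\{z:|\langle b_j,z\rangle|<u\ \forall j\}.$$
A subscript $-j$ will mean that the $j$th pair is omitted.

*A good event.* If $\|z\|\ge(1-\eta)\sqrt n$, each pair excludes $z$ from $K(u_0)$ with probability at least $m/M$. By (A5),

$$\mathbb E\,\mu(K_{-j}(u_0))\le e^{-n\eta^2/2}+(1-m/M)^{M-1}\le2e^{-m/4}.$$

Let $\mathcal E$ be the event that $\mu(K_{-j}(u_0))\le e^{-m/8}$ and $|\|b_j\|-1|\le\eta$ for every $j$. Markov's inequality and (A5) give $\Pr[\mathcal E]\ge1-4Me^{-m/8}\ge1/2$. The hard distribution is the one conditioned on $\mathcal E$.

*Volume.* On $\mathcal E$, a union bound gives $\mu(K(u_1))\ge1/2$. Therefore

$$\tfrac12e^{-m/16}\le\tfrac14H(\sqrt m/4)\le p\le H(u_0/\lambda)+e^{-m/8}\le e^{-\Omega(m)}.$$

*Influence of one pair.* If $\lambda t\ge u_0$, then (A6) shows that pair $j$ removes at most a fraction $H(u_0/(1+\eta))$ of the measure of $K_{-j}(\lambda t)$. If $\lambda t<u_0$, that set has measure at most $e^{-m/8}$. Integrating over $t$, and using (2) and the lower bound on $p$, we get

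$$p_{-j}-p\le O(m/N)\,p_{-j}+e^{-m/8}=O(m/N)\,p_{-j}.$$

So on $\mathcal E$, the density of $k$ samples from $\mathcal{VS}$ is at most $e^{O(km/N)}$ times the density of $k$ samples from $\mathcal{VS}_{-j}$.

*Change of measure.* Let $v'$ be the last $n$ coordinates of the output. On $\mathcal E$ we have $\lambda/\|b_j\|\le1/4$. Reconstructing a member of pair $j$ therefore requires $|\langle v',b_j/\|b_j\|\rangle|\ge1/4$.

Without the conditioning, an output computed from samples of $\mathcal{VS}_{-j}$ is independent of $b_j$. By (A5), it meets this requirement with probability at most $2e^{-n/32}$. Summing over $j$,

$$\Pr[\text{success}\mid\mathcal E]\le4M\,e^{O(km/N)}\,e^{-n/32}.$$

The hypotheses imply $D\ge C\log^3N$. The right side is thus at most $e^{-cD}$ when $k\le cND/m$ and $c$ is small. ∎

Taking $m=\sqrt D$ and applying Theorem 5 gives the separation.

**Corollary 9.** *Let $N$ be even and large, and let $\log^4N\le D\le N$. There is a family of datasets on which $O(\log N)$ copies of $|\mathcal{VS}\rangle$ give a $0.01$-reconstruction with probability $0.99$. On the same family, even a weak reconstruction requires $\Omega(N\sqrt D)$ classical samples.*

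## 5 Learning the Whole Version Space

### 5.1 Algorithm Construction and Analysis

Let $K_0$ be a known closed convex set. Let $K$ be a convex body obtained by intersecting $K_0$ with $N$ unknown affine halfspaces. The choice $K_0=\mathbb R^D$ gives all polytopes. The choice $K_0=B_1$ gives the closed version space, as well as the bodies produced by the cuts of QCP-QW.

> **Algorithm 2: QFL**
>
> **Input:** $k+n$ copies of $|K\rangle$.
> 1. Fourier sample $k$ copies, obtaining $\xi_1,\dots,\xi_k$.
> 2. Measure the positions of the other copies, obtaining $w_1,\dots,w_n$.
> 3. Output $\widehat K=\{w\in K_0:\ \min_l\langle\xi_j,w_l\rangle\le\langle\xi_j,w\rangle\le\max_l\langle\xi_j,w_l\rangle\ \ \forall j\}$.

We need every facet of appreciable area to appear among the directions $\xi_j$. The next estimate gives this, and depends on neither $D$ nor $N$.

**Lemma 10.** *Let a convex body $K$ have a flat face with unit normal $a$, carrying a fraction $\omega>0$ of its surface area. For $0<\theta\le1$, a Fourier sample of $|K\rangle$ lies within angle $\theta$ of the line $\mathbb Ra$ with probability at least*
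$$c\,(\omega\theta)^2/\log^2\big(2/(\omega\theta)\big).$$

*Proof.* Let $S_K$ be the surface area of $K$ divided by its volume, and let $\nu$ be the outer normal. Put

$$G_K(h)=\frac{V((K+h)\cap(K-h))}{V(K)},\qquad \ell(h)=\frac1{V(K)}\int_{\partial K}|\langle h,\nu\rangle|\,dS .$$

By (1), $G_K$ is the characteristic function of the Fourier sample $\xi$. Forming the intersection shortens each chord parallel to $h$ by $2\|h\|$, or deletes it if it is shorter. With Cauchy's projection formula, this shows that $G_K\ge1-\ell$ and that $t\mapsto G_K(th)$ has right derivative $-\ell(h)$ at $0$. Log-concavity (A1) then gives

$$1-\ell\le G_K\le e^{-\ell}\le1-\ell+\ell^2/2. \tag{3}$$

Put $x=\omega\theta$, and choose an integer $m=O(\log(2/x))$ with $m\ge1$ and $2^{-m}\le x/(16m)$. Let $\Pi$ project onto $a^\perp$, and set

$$\tau=\frac{x}{16mS_K},\qquad u=\frac{\tau\theta}{2\sqrt m},\qquad\Phi(\xi)=\sin^{2m}(u\langle a,\xi\rangle)\,e^{-\tau^2\|\Pi\xi\|^2/2}.$$

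We can write $\Phi(\xi)=\sum_{|j|\le m}c_j\,\mathbb E_g\cos\langle\xi,h_j\rangle$, where
$$h_j=2jua+\tau\Pi g,\qquad c_j=(-1)^j4^{-m}\binom{2m}{m+j}.$$
These coefficients satisfy $\sum c_j=0$, $\sum|c_j|=1$ and $\sum4j^2|c_j|=2m$. By Cauchy–Schwarz, $\mathbb E\ell(h_j)^2\le S_K^2(4j^2u^2+\tau^2)$. Since $2mu^2\le\tau^2$, (3) gives

$$\mathbb E\Phi(\xi)\ge-\sum_jc_j\,\mathbb E\ell(h_j)-S_K^2\tau^2 .$$

Now use $|t|=\pi^{-1}\int_{\mathbb R}(1-\cos rt)\,r^{-2}dr$, and keep only the contribution of the given face:

$$-\sum_jc_j\mathbb E\ell(h_j)=\frac1{\pi V(K)}\int_{\partial K}\int_{\mathbb R}\Phi(r\nu)\frac{dr}{r^2}\,dS\ \ge\ \frac{\omega S_Ku}{\pi}\int_{\mathbb R}\frac{\sin^{2m}r}{r^2}\,dr\ \ge\ \frac{xS_K\tau}{4m}.$$

The last integral equals $\pi4^{1-m}\binom{2m-2}{m-1}$, which is at least $\pi/(2\sqrt m)$.

It remains to remove the outcomes at angle more than $\theta$ from $\mathbb Ra$. They satisfy $|\langle a,\xi\rangle|\le\|\Pi\xi\|/\theta$. With $y=\tau^2\|\Pi\xi\|^2/2$, this gives
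$$\Phi(\xi)\le(2m)^{-m}y^me^{-y}\le2^{-m}(1-e^{-y}).$$
Also $\mathbb E(1-e^{-y})=\mathbb E[1-G_K(\tau\Pi g)]\le S_K\tau$. Since $\Phi\le1$, the required probability is at least

$$S_K\tau\Big(\frac x{4m}-S_K\tau-2^{-m}\Big)\ge\frac{x^2}{128m^2}.\qquad∎$$

**Theorem 11.** *Let $0<\epsilon\le1$. With $k=\tilde O(N^2D^4/\epsilon^2)$ and $n=\lceil80k/\epsilon\rceil$, QFL satisfies*
$$V(\widehat K\,\triangle\,K)\le\epsilon V(K)$$
*with probability at least $0.9$. Its classical part uses $O(knD)$ arithmetic operations.*

*Proof.* An invertible affine map $w\mapsto Tw+b$ transforms Fourier samples by $T^{-\top}$. It therefore transforms the law of $\widehat K$ in the same way as $K$. For the analysis we may thus assume $B_1\subset K\subset B_D$, by (A7). Write $h_K$ for the support function. Since $DV(K)=\int_{\partial K}h_K(\nu)\,dS$, we have $S_K\le D$.

Let $\omega_i$ be the fraction of the surface lying on the $i$th hyperplane, and let $\nu_i$ be its outer normal. Indices with $\omega_i=0$ can be ignored. Put
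$$x=\epsilon/(40ND^2),\qquad\theta_i=x/\omega_i,\qquad k=\lceil Cx^{-2}\log^2(2/x)\log(20N)\rceil .$$
By Lemma 10, with probability at least $0.95$, every $i$ with $\theta_i\le1$ has some $\xi_j$ within angle $\theta_i$ of $\mathbb R\nu_i$. Assume that this happens.

*Excess volume in a bounded region.* Let $K'$ be the intersection of $K_0$ with the smallest slabs containing $K$ in the directions $\xi_j$. It contains both $K$ and $\widehat K$. Put $K''=K'\cap B_{3D}$.

The functions $h_{K''}$ and $h_K$ agree at each $\pm\xi_j$. They are $3D$-Lipschitz and $D$-Lipschitz respectively. Hence
$$h_{K''}(\nu_i)\le h_K(\nu_i)+4D\theta_i .$$
For $\theta_i>1$ this inequality is trivial. At a boundary point on none of the $N$ hyperplanes, the supporting hyperplane also supports $K_0$, so $h_{K''}(\nu)=h_K(\nu)$. Minkowski's inequality (A7) now gives

$$\frac{V(K'')}{V(K)}\le\Big(1+\frac1D\sum_i\omega_iS_K\cdot4D\theta_i\Big)^D\le e^{4ND^2x}\le1+\frac\epsilon8 .$$

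*Excess volume far away.* For $r\ge3D$, let $\lambda_r$ be the uniform measure on $K'\cap B_r$, and put $b(r)=1-\lambda_r(B_D)$. By (A8),
$$b(r)-b(r)^2\le\lambda_r(B_{3D}\setminus B_D)\le\epsilon/8 .$$
The function $b$ is continuous and $b(3D)\le\epsilon/8$. It can never equal $1/2$, so $b(r)\le\epsilon/4$ for all $r$. Letting $r\to\infty$,

$$V(K')\le\frac{1+\epsilon/8}{1-\epsilon/4}\,V(K)\le(1+\epsilon/2)\,V(K).$$

Thus $V(\widehat K\setminus K)\le\epsilon V(K)/2$.

*Missing volume.* By exchangeability, a fresh uniform point of $K$ lies outside a given empirical slab with probability $2/(n+1)$. So $\mathbb EV(K\setminus\widehat K)\le\epsilon V(K)/40$. By Markov's inequality, this volume exceeds $\epsilon V(K)/2$ with probability at most $0.05$. ∎

### 5.2 Feasibility

QFL also works with the grid states used in digital implementations. Suppose that $K\subset B_1$ contains a ball of radius $r$. For the version space one may take $r=\gamma/2$. Suppose that we receive the uniform superposition $\sum_jc_j|j\rangle$ over the grid points $\zeta j\in K$, with $j\in\mathbb Z^D$.

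Identify $|j\rangle$ with the normalised indicator of its grid cell. The union of these cells lies between two homothetic copies of $K$, with ratios $1\pm\zeta\sqrt D/r$. The resulting wave function therefore has squared overlap $1-O(\zeta D^{3/2}/r)$ with $|K\rangle$. Its position can be sampled by measuring $j$ and choosing a uniform point of the cell.

For its Fourier sample $\xi$, put $\vartheta=\zeta\xi/2\bmod2\pi$. The identity $\sum_{l\in\mathbb Z}\operatorname{sinc}^2(t+\pi l)=1$ shows that $\vartheta$ has density proportional to $|\sum_jc_je^{-\mathrm i\langle\vartheta,j\rangle}|^2$. With $Q$ grid points per axis, this law is sampled as follows. Draw $\vartheta_0$ uniformly from $[0,2\pi/Q)^D$ and apply the phase $e^{-\mathrm i\langle\vartheta_0,j\rangle}$. Then apply the quantum Fourier transform to each coordinate, measure $l$, and return $\vartheta_0+2\pi l/Q$.

Reduction to $[-\pi,\pi)^D$ rarely changes the outcome. For the ideal state, (3) gives, in each coordinate,
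$$\Pr[|\xi_l|>2/u]\le\frac1u\int_{-u}^u(1-G_K(te_l))\,dt\le uS_K\le uD/r .$$
So the reduction matters with probability $O(\zeta D^2/r)$.

It follows that $O(\log(ND/(r\epsilon)))$ qubits per coordinate keep the total error over all copies below $0.01$. The number of one- and two-qubit gates is then polynomial in $N$, $D$, $1/\epsilon$ and $\log(1/r)$.

### 5.3 Comparison of Classical and Quantum Samples

Table 1 collects the bounds, with the angular accuracy held constant.

**Table 1.** Number of samples needed for recovery

| Task | Classical samples | Quantum samples |
|---|---|---|
| One example, any dataset in Theorem 7 | at least the quantum number | $\Omega(\sqrt D/\Sigma)$ and $O(\sqrt D/\Sigma+\log N)$ |
| One example, datasets of Corollary 9 | $\Omega(N\sqrt D)$ | $O(\log N)$ |
| Whole polytope | polynomial, with no polynomial-time algorithm known to us | $\tilde O(N^2D^4/\epsilon^3)$, in polynomial time |

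## 6 Discussion

### 6.1 The Recovery Problem from a Complexity Standpoint

Corollary 9 is information-theoretic, so the classical procedure may compute without limit. The gap has a geometric explanation. A classical sample responds to an example through the volume that the example removes, and this can be very small for every example at once. A Fourier sample responds to the discontinuity of the wave function across the whole boundary. A single long outcome then carries the direction of an entire normal vector.

The advantage in Theorem 11 concerns running time. We prove no classical hardness result for that task, and we do not claim that the exponents are optimal.

### 6.2 Practical Limitations

Theorem 5 counts copies in the continuous model. We have not analysed a circuit for the radial rescaling. The theorem also concerns the version space itself. The cuts of QCP-QW pass through approximate centroids, so its intermediate bodies need not be cones. Lemma 10 and Theorem 11 are the statements that apply to those bodies.

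Small preparation errors do not prevent extraction. If each copy is a pure state within Euclidean distance $\eta$ of $|\mathcal{VS}\rangle$, then $k$ copies are within trace distance $\eta\sqrt k$ of the ideal input. In the setting of Corollary 9, QFE therefore tolerates $\eta=c/\sqrt{\log N}$.

Finally, an example that defines no facet does not affect the state. Theorem 5 recovers some facet-defining example, and does not let the user choose which one.

## 7 Conclusion and Outlook

The number of copies at which a quantum perceptron first reveals a training example is set by the surface-to-volume ratio of its version space. For small version spaces this number is at most logarithmic in the size of the dataset, and it can be exponentially smaller than the number of classical samples required. Polynomially many copies reveal the whole version space efficiently.

Two questions remain. Is the additive $\log N$ in Theorem 5 necessary? It enters the proof only through one triangle inequality over the facets. And what is the optimal number of copies for learning a polytope?

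## Appendix A. Standard Results

For (A2)–(A4) see Bakry et al. (2014). For spherical caps and John's theorem see Ball (1997), and for Minkowski's inequality see Schneider (2014).

**(A1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(A2)** By Gaussian isoperimetry, a convex polyhedron of Gaussian measure $p\le1/2$ has Gaussian surface area at least $\sqrt{2/\pi}\,p$.

**(A3)** Gross's logarithmic Sobolev inequality, in variational form, states that for bounded real $\Phi$,
$$\int\Phi|q|^2d\mu\le2\|\nabla q\|_\mu^2+\|q\|_\mu^2\log\int e^\Phi d\mu .$$

**(A4)** By Nelson's theorem, $U_\rho$ is a contraction from $L^2(\mu)$ to $L^{1+\rho^{-2}}(\mu)$. With Hölder's inequality this gives
$$\|\mathbf 1_EU_\rho q\|_\mu\le\mu(E)^{(1-\rho^2)/4}\|q\|_\mu .$$

**(A5)** In $\mathbb R^n$, $\Pr[\|g\|>t]\le e^{-t^2/8}$ for $t\ge2\sqrt n$. For $0<\eta<1$, each of the events $\|g\|>(1+\eta)\sqrt n$ and $\|g\|<(1-\eta)\sqrt n$ has probability at most $e^{-n\eta^2/2}$. For a uniform unit vector $b$ and $\|v\|\le1$, $\Pr[|\langle v,b\rangle|\ge\eta]\le2e^{-n\eta^2/2}$.

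**(A6)** If $K$ is an intersection of origin-symmetric slabs and $S$ is such a slab, then $\mu(K\cap S)\ge\mu(K)\mu(S)$ (Šidák, 1967).

**(A7)** Every convex body has an affine image between $B_1$ and $B_D$. For convex bodies $K$ and $K'$,
$$\Big(\frac{V(K')}{V(K)}\Big)^{1/D}\le\frac1{DV(K)}\int_{\partial K}h_{K'}(\nu)\,dS .$$

**(A8)** For a log-concave probability measure $\lambda$ and $t\ge1$,
$$1-\lambda(B_{tr})\le(1-\lambda(B_r))^{(t+1)/2}$$
(Lovász and Simonovits, 1993; Guédon, 1999).

## Appendix B. Proof of Lemma 4

We split $\mathbf 1_{\mathcal C}$ into a Lipschitz function and a thin boundary layer. The Lipschitz part has little high-frequency mass. We then smooth each piece of the layer parallel to its own facet, which confines its Fourier transform to a tube around the normal. The main work is to show that smoothing all the pieces at once hardly changes their sum.

The use of disjoint regions attached to the facets in Step 3 follows an idea of Nazarov (2003). Inequality (B4) is the semigroup argument of Ledoux (1994).

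Set

$$\beta=\alpha^2,\qquad\delta=\frac1{\alpha s},\qquad R=\frac\beta\Sigma,\qquad\tau^2=\beta^2\delta R=\frac{\alpha^5}{\Sigma s},\qquad\rho=\sqrt{1-\tau^2},$$

and write $U=U_\rho$. The hypothesis on $s$ and the bound $\Sigma\ge\kappa$ give

$$\delta\le R/2,\qquad R\le1/2,\qquad\delta\le\Sigma,\qquad\tau^2\le1/2 .$$

Let $E$ be the set of frequencies in the statement. We must bound $p^{-1}\|\mathbf 1_E\mathcal F\mathbf 1_{\mathcal C}\|_\mu^2$. Define
$$\chi(r)=(1-r/\delta)\,\mathbf 1[0<r<\delta],\qquad f_{\rm hi}=\chi(d),\qquad f_{\rm lo}=\min(1,d_+/\delta).$$
Then $\mathbf 1_{\mathcal C}=f_{\rm lo}+f_{\rm hi}$.

**Step 1: the Lipschitz part.** Lemma 1(b) gives $\|\nabla f_{\rm lo}\|_\mu^2\le p\Sigma/\delta$, and clearly $\|f_{\rm lo}\|_\mu^2\le p$. Apply (A3) to $\mathcal Ff_{\rm lo}$ with $\Phi=(s^2/16)\mathbf 1[\|\xi\|>s]$. By (A5), $\log\int e^\Phi d\mu\le1$. Therefore

$$\|\mathbf 1_E\mathcal Ff_{\rm lo}\|_\mu^2\le\frac{16}{s^2}\Big(\frac{2p\Sigma}\delta+p\Big)\le48\,\frac{\alpha p\Sigma}s. \tag{B1}$$

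**Step 2: smoothing the layer.** Put $S_i=S_i(R)$. For $z\in a_i^\perp$, define

$$f_i(ra_i+z)=\chi(r)\mathbf 1_{S_i}(z),\qquad\tilde f_i(ra_i+z)=\chi(r)\,(U\mathbf 1_{S_i})(z),\qquad\tilde f=\sum_i\tilde f_i .$$

In the definition of $\tilde f_i$, the operator $U$ acts on $a_i^\perp$. Each $f_i$ is supported in $\mathcal R_i$, so the supports are disjoint and $\sum_if_i\le f_{\rm hi}$. Since $U$ preserves integrals, Lemma 1(b) gives

$$\int(f_{\rm hi}-\tilde f)\,d\mu=\int_0^\delta\chi(r)\phi(r)\big(A(r)-A(R)\big)\,dr\le\beta\delta p\Sigma. \tag{B2}$$

**Step 3: the smoothed pieces do not pile up.** Fix $w$ and put $w'=\rho w+\tau g$. Suppose that $0<\langle a_i,w\rangle<\delta$. If $\Pi_iw'\in S_i$ and $\langle a_i,w'\rangle\le R$, then $w'\in\mathcal R_i$.

These two events are independent. By symmetry and Chebyshev's inequality, the second fails with probability at most $2\tau^2/R^2\le\beta^2$. Since $(1-\beta^2)(1+\beta)\ge1$,

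$$(U\mathbf 1_{S_i})(\Pi_iw)\le(1+\beta)\Pr[w'\in\mathcal R_i].$$

The probabilities on the right sum to at most $1$. Hence $\tilde f(w)\le(1+\beta)\max_i\chi(\langle a_i,w\rangle)$. As $\chi$ is non-increasing on $(0,\infty)$,

$$0\le\tilde f\le2\ \text{ everywhere},\qquad\tilde f\le(1+\beta)f_{\rm hi}\ \text{ on }\mathcal C. \tag{B3}$$

**Step 4: little mass leaves the cone.** The function $d$ is concave, positively homogeneous and $1$-Lipschitz. Put $d_t=U_{e^{-t}}d$. Then $\|\nabla d_t\|\le1$ and $\varphi\,\partial_td_t=\operatorname{div}(\varphi\nabla d_t)$. The divergence theorem gives $-\partial_t\int_{\mathcal C}d_t\,d\mu\le p\Sigma$. Integrating in $t$,

$$\int_{\mathcal C}(d-Ud)\,d\mu\le p\Sigma\log(1/\rho)\le p\Sigma\tau^2. \tag{B4}$$

Jensen's inequality gives $Ud\le\rho d$. In particular, $d-Ud\ge(1-\rho)d\ge0$ on $\mathcal C$.

For $z\in a_i^\perp$, let $z'=\rho z+\tau\Pi_ig$. Define the expected loss of depth by

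$$\Delta_i(r,z)=\mathbb E\big[r-d(ra_i+z')\big]=\mathbb E\max_j\big[r(1-\langle a_i,a_j\rangle)-\langle a_j,z'\rangle\big].$$

The maximum is non-negative, as the term $j=i$ shows, and it is non-decreasing in $r$. So the function
$$b(r)=\sum_i\int_{S_i}\Delta_i(r,z)\,d\mu_i(z)$$
is non-negative and non-decreasing.

Let $w=ra_i+z$ with $0<r<R$ and $z\in S_i$. Then $w\in\mathcal R_i\cap\mathcal C$ and $d(w)=r$. Apply Jensen's inequality in the direction $a_i$, and then the Lipschitz bound:

$$Ud(w)\le\mathbb E\,d(\rho ra_i+z')\le\mathbb E\,d(ra_i+z')+(1-\rho)r .$$

It follows that
$$\Delta_i(r,z)\le(d-Ud)(w)+(1-\rho)d(w)\le2(d-Ud)(w).$$
Integrating over these disjoint prisms and using (B4), we obtain $\int_0^R\phi(r)b(r)\,dr\le2p\Sigma\tau^2$.

On $[\delta,R]$, which has length at least $R/2$, we have $b\ge b(\delta)$ and $\phi\ge\phi(0)/2$. Hence

$$\phi(0)\,b(\delta)\le8p\Sigma\tau^2/R=8\beta^2\delta p\Sigma .$$

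Since $U$ is self-adjoint,

$$\int_{\mathcal C^c}\tilde f\,d\mu=\sum_i\int_0^\delta\chi(r)\phi(r)\int_{S_i}\Pr[d(ra_i+z')\le0]\,d\mu_i(z)\,dr .$$

For $r\le\beta\delta$, bound the probability by $1$. For larger $r$, Markov's inequality bounds it by $\Delta_i(r,z)/(\beta\delta)$. This gives

$$\int_{\mathcal C^c}\tilde f\,d\mu\le\beta\delta p\Sigma+\phi(0)b(\delta)/\beta\le9\beta\delta p\Sigma. \tag{B5}$$

**Step 5: the smoothing error.** By Lemma 1(b), $\int f_{\rm hi}\,d\mu\le\delta p\Sigma$. So (B3) and (B5) give $\int(\tilde f-f_{\rm hi})_+\,d\mu\le10\beta\delta p\Sigma$. Together with (B2), this yields $\int|\tilde f-f_{\rm hi}|\,d\mu\le21\beta\delta p\Sigma$. Since $|\tilde f-f_{\rm hi}|\le2$,

$$\|\tilde f-f_{\rm hi}\|_\mu^2\le42\beta\delta p\Sigma=42\,\frac{\alpha p\Sigma}s. \tag{B6}$$

**Step 6: the smoothed pieces lie in tubes.** In the coordinates $(r,z)$ we have $\mathcal F\tilde f_i=(\mathcal F\chi)\otimes U(\mathcal F\mathbf 1_{S_i})$. On $E$, $\|\Pi_i\xi\|>\theta s\ge2\sqrt D$. Applying (A4) and (A5) on $a_i^\perp$,

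$$\|\mathbf 1_E\mathcal F\tilde f_i\|_\mu\le e^{-\tau^2\theta^2s^2/32}\,\|f_i\|_\mu .$$

We have $\sum_i\|f_i\|_\mu^2\le\delta p\Sigma$, and the hypothesis on $s$ gives $\tau^2\theta^2s^2\ge16\log(N/\alpha^2)$. By the triangle and Cauchy–Schwarz inequalities,

$$\|\mathbf 1_E\mathcal F\tilde f\|_\mu^2\le Ne^{-\tau^2\theta^2s^2/16}\,\delta p\Sigma\le\frac{\alpha p\Sigma}s. \tag{B7}$$

Finally, $\mathbf 1_{\mathcal C}=f_{\rm lo}+(f_{\rm hi}-\tilde f)+\tilde f$. Since $\mathcal F$ is unitary, (B1), (B6) and (B7) give

$$\Pr[\xi\in E]\le3\,(48+42+1)\,\alpha\Sigma/s=273\,\alpha\Sigma/s.\qquad∎$$

## References

Aharonov D, Ta-Shma A (2003) Adiabatic quantum state generation and statistical zero knowledge. STOC.

Anderson J, Goyal N, Rademacher L (2013) Efficient learning of simplices. COLT. arXiv:1211.2227.

van Apeldoorn J, Gilyén A, Gribling S, de Wolf R (2020) Convex optimization using quantum oracles. Quantum 4:220.

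Arunachalam S, de Wolf R (2018) Optimal quantum sample complexity of learning algorithms. J Mach Learn Res 19. arXiv:1607.00932.

Bakry D, Gentil I, Ledoux M (2014) Analysis and Geometry of Markov Diffusion Operators. Springer.

Ball K (1997) An elementary introduction to modern convex geometry. In: Flavors of Geometry. Cambridge University Press.

Balle B, Cherubin G, Hayes J (2022) Reconstructing training data with informed adversaries. IEEE Symposium on Security and Privacy.

Bshouty NH, Jackson JC (1999) Learning DNF over the uniform distribution using a quantum example oracle. SIAM J Comput 28.

Chakrabarti S, Childs AM, Li T, Wu X (2020) Quantum algorithms and lower bounds for convex optimization. Quantum 4:221.

Diaz R, Le QN, Robins S (2016) Fourier transforms of polytopes, solid angle sums, and discrete volume. arXiv:1602.08593.

Frieze A, Jerrum M, Kannan R (1996) Learning linear transformations. FOCS.

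Gallatin GM (2011) Fourier, Gauss, Fraunhofer, Porod and the shape from moments problem. arXiv:1109.5262.

Goyal N, Rademacher L (2009) Learning convex bodies is hard. COLT. arXiv:0904.1227.

Guédon O (1999) Kahane–Khinchine type inequalities for negative exponent. Mathematika 46.

Haim N, Vardi G, Yehudai G, Shamir O, Irani M (2022) Reconstructing training data from trained neural networks. NeurIPS.

Jordan SP (2005) Fast quantum algorithm for numerical gradient estimation. Phys Rev Lett 95:050501.

Kapoor A, Wiebe N, Svore K (2016) Quantum perceptron models. NeurIPS. arXiv:1602.04799.

Klivans A, O'Donnell R, Servedio R (2008) Learning geometric concepts via Gaussian surface area. FOCS.

Krivcenko A, Nguyen T, de Wolf R (2026) Fast quantum algorithms for learning linear threshold functions. arXiv:2609.40331.

Ledoux M (1994) Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. Bull Sci Math 118.

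Liu YK (2009) Quantum algorithms using the curvelet transform. STOC.

Lovász L, Simonovits M (1993) Random walks in a convex body and an improved volume algorithm. Random Struct Algorithms 4.

Matheron G (1975) Random Sets and Integral Geometry. Wiley.

Nazarov F (2003) On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In: Geometric Aspects of Functional Analysis. Springer.

Prékopa A (1973) On logarithmic concave measures and functions. Acta Sci Math (Szeged) 34.

Schneider R (2014) Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press.

Šidák Z (1967) Rectangular confidence regions for the means of multivariate normal distributions. J Am Stat Assoc 62.

Sun X, Roget M, Di Molfetta G, Kadri H (2025) On quantum perceptron learning via quantum search. arXiv:2503.17308.
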